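# Approximate Planning with $k$ Participation Constraints: Tight Exponents under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cheng, and Conitzer gave an approximation scheme for planning in a finite-horizon Markov decision process (MDP) when one agent must be willing to continue at every moment. We study the time needed for approximate planning with any fixed number $k$ of such agents.

Consider an MDP with $n$ states, $N$ transitions, horizon $H$, rewards in $[-1,1]$, and a quit action, and let $Q=H^2/\varepsilon$. For every fixed $\alpha>0$, we compute a policy that loses at most $\varepsilon$ and violates participation by at most $\varepsilon$ in
$$O\big(N\,Q^{(k-1)/2+\alpha}\min\{n,\sqrt Q\}\big)$$
real-RAM operations. Under the randomized Strong Exponential Time Hypothesis (SETH), the resulting exponent is optimal at logarithmic horizon, for every $k$ and every polynomial relation among $N$, $n$, and $1/\varepsilon$.

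For one agent and $L$-bit inputs, we keep participation exact in time $\tilde O(NH^{3/2}\sqrt{L/\varepsilon})$. For two agents, the violation can be made exponentially small with polynomial overhead. For three agents this is NP-hard, even when a constant loss is allowed.

## 1 Introduction

This paper concerns a planner who controls an MDP but needs the continued consent of several other parties. As an example, take a logistics firm whose delivery route depends on a carrier, a warehouse, and a retailer. Each day the firm observes demand (the *state*) and fixes a schedule (the *action*). A schedule that suits the retailer may be costly for the carrier, and if any partner withdraws, the route closes. The firm can ask a partner to accept a bad day only by promising better days later. All such promises draw on the same future schedules.

The firm (the *principal*) therefore wants a policy that maximizes her expected reward while keeping the expected onward reward of each partner (an *agent*) nonnegative. Zhang, Cheng, and Conitzer (2022a) introduced this problem for one agent. Their main result, Theorem 4, finds a feasible policy with additive loss $\varepsilon$ in time $O(mn^3\log n/\varepsilon)$, where $m$ is the total number of actions. They later solved the one-agent problem exactly in polynomial time (2022b).

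With $k$ agents, the achievable utility vectors at a state form a convex set in $\mathbb R^{k+1}$. A grid of spacing $\varepsilon$ in this space has order $(1/\varepsilon)^{k+1}$ points. Even the best polytope approximation of a general convex body needs order $(1/\varepsilon)^{k/2}$ vertices. We show that planning can be done with the smaller exponent $(k-1)/2$, and we identify what this saving costs in the size of the MDP.

### 1.1 Our Results

Throughout, $k$ is fixed, the model is that of Section 2, and $Q=H^2/\varepsilon$. Our main result is a pair of matching bounds.

- *A policy with loss and violation at most $\varepsilon$ can be computed in time $O(NQ^{(k-1)/2+\alpha}\min\{n,\sqrt Q\})$, for any fixed $\alpha>0$.*
- *Under SETH, the bound $N(1/\varepsilon)^{(k-1)/2}\min\{n,1/\sqrt\varepsilon\}$ cannot be improved by a polynomial factor. This holds whenever $n$ and $1/\varepsilon$ are fixed powers of $N$, even if $H=O(\log N)$.*

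The formal statements are Theorems 6 and 10. Under SETH, the optimal exponent of $1/\varepsilon$ is thus $(k-1)/2$ for algorithms polynomial in the input size. It is $k/2$ for algorithms linear in $N$ and polynomial in $H$ and the input precision.

We also examine how much violation is necessary.

- *For one agent and $L$-bit inputs, a policy with loss at most $\varepsilon$ and no violation can be computed in time $\tilde O(N\min\{H^2/\varepsilon,\ H^{3/2}\sqrt{L/\varepsilon}\})$.*
- *For two agents, loss $\varepsilon$ and violation $\eta\le\varepsilon$ can be achieved in time $nNQ\cdot\operatorname{polylog}(H/\eta)$.*
- *For three agents, a constant additive approximation is NP-hard if the violation must be zero or exponentially small.*

These are Theorems 7, 8, and 11. Since $N\le mn$ and $H<n$, the one-agent bound is never worse than the original Theorem 4, up to logarithmic factors. When $H$ and $L$ are polylogarithmic, it is $\tilde O(N/\sqrt\varepsilon)$.

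### 1.2 Related Work

The closest work is on *planning with participation constraints*. The exact algorithm of Zhang, Cheng, and Conitzer (2022b) evaluates Pareto curves along directions, using the point of each curve where the agent's utility is zero. It finds these points by binary searches whose steps pass over the later states, so it does not run in near-linear time. They develop related ideas for two-player turn-taking games (2023). Our boundary mode extends their idea to $k$ agents, and for $k=1$ it is essentially their algorithm. With more agents their single point becomes a family of convex sets that we can only approximate. The difficulty is to keep the errors from compounding.

A second line of work uses *dynamic programming over value sets*. Examples are Gan et al. (2023) for principal-agent problems, Gan and Majumdar (2025) for multi-player stochastic games, and Gan and Mandal (2026) for discounted MDPs with constraints on every continuation. We use the same two-parameter notion of approximation as Gan and Mandal. These methods cover models beyond ours, but they discretize entire value sets, which our boundary mode avoids. Summarizing a history by utility weights, and the summation by parts in Section 4, come from the theory of *recursive contracts* (Marcet and Marimon 2019).

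Our tools come from *convex approximation*. The square-root rate is classical (Dudley 1974; Bronshteyn and Ivanov 1975; Rote 1992). We use a data structure of Arya, da Fonseca, and Mount (2017). Lemma 5 follows their later method (2018) of building polytope approximations from directional queries. The lower bound uses the variable splitting of Williams (2005), and its counters resemble countdown games (Jurdziński, Sproston, and Laroussinie 2008).

## 2 Preliminaries

**The environment.** The states are $1,\dots,n$, with $1$ initial and $n$ terminal. Playing $a\in\mathcal A_s$ at $s<n$ leads to $s'>s$ with probability $P(s,a,s')$. It also produces a reward vector $r(s,a)\in[-1,1]^d$, where $d=k+1$. Coordinate $0$ belongs to the principal, and coordinates $1,\dots,k$ belong to the agents. As in the one-agent model, every nonterminal state has a *quit* action, which has zero rewards and leads to $n$.

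Let $N$ count the triples with $P(s,a,s')>0$. Let $H_s$ be the largest number of steps in a run from $s$, and let $H=\max_sH_s$. Whenever $L\ge1$ appears, all rewards and probabilities are integer multiples of $2^{-L}$.

**Policies and utilities.** Policies may be randomized and history-dependent. We write $u^\pi(h,s)\in\mathbb R^d$ for the expected onward reward under $\pi$ on arriving at $s$ with history $h$.

Our algorithms describe policies as programs with internal memory. Such a program induces a policy by conditioning on the history, and we let that policy quit at histories of probability zero. At every other history, its onward utility is an average over memory contents. It is therefore enough to check participation for each memory content.

**The planning problem.** A policy has *violation at most $\eta$* if $u_i^\pi(h,s)\ge-\eta$ for all agents $i$ and all $(h,s)$. It is *feasible* if this holds with $\eta=0$. Let $\mathrm{OPT}$ be the principal's best utility over feasible policies.

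An *$(\varepsilon,\eta)$-solution* has violation at most $\eta$ and gives the principal at least $\mathrm{OPT}-\varepsilon$. An *$\varepsilon$-solution* is an $(\varepsilon,\varepsilon)$-solution. We assume $0<\varepsilon\le1/2$.

**Computation.** We count real-RAM operations: arithmetic, comparisons, square roots, and random draws. The time to compute a solution includes the time to generate one run of it. Hidden constants depend on $k$ and $\alpha$.

SETH (Impagliazzo and Paturi 2001) asserts that for each $\gamma>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$. We assume it for bounded-error randomized algorithms in the machine model used by the planner. Our reduction itself needs only ordinary integer arithmetic.

**Oracles.** Norms are Euclidean. For a compact set $X$, let $\phi_X(w)=\max_{x\in X}w\cdot x$. A *$\delta$-oracle* for $X$ is a deterministic procedure that maps each vector $w$ to a point $x\in X$ with
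$$w\cdot x\ge\phi_X(w)-\delta\|w\|.$$

## 3 Computing Policies for $k$ Agents

We first give an algorithm that relies on certain lookup tables, and then construct the tables. The last two subsections strengthen the participation guarantee for one and two agents.

### 3.1 An Algorithm Based on Tables

Let $\mathcal C=\{x\in\mathbb R^d:x_1,\dots,x_k\ge0\}$, and let $F_i=\{x:x_i=0\}$ for each agent $i$. Fix an oracle error $\delta\ge0$ and a tolerance box $E=[-e_0,e_0]\times[-e_1,e_1]^k$ with $e_0,e_1\le1$.

**Overview of Algorithm 1.** We associate two convex sets with each nonterminal state. The set $G_s$ models the utility vectors available before participation is imposed at $s$, and $K_s$ models those available afterward. We put $K_n=\{0\}$ and
$$G_s=\operatorname{conv}\bigcup_{a\in\mathcal A_s}\Big(r(s,a)+\sum_{s'}P(s,a,s')K_{s'}\Big).$$
The quit action ensures that $0\in G_s$. The algorithm accesses the two sets through procedures $\mathrm{pre}_s$ and $\mathrm{post}_s$.

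**Definition 1** (Table)**.** *Let $F$ be $\mathbb R^d$ or one of the hyperplanes $F_i$. A table for $(s,F)$ is a finite set $Z\subset F\cap(\mathcal C+E)$ equipped with:*

1. *for each $z\in Z$, a lottery over at most $2d+1$ vectors $w$ such that $\mathbb E[\mathrm{pre}_s(w)]\in z+E$;*
2. *a $\delta$-oracle for $Z$ whose answer $z$ to any $w$ also satisfies $w\cdot z\ge\phi_{G_s\cap\mathcal C\cap F}(w)$.*

The algorithm has two modes. In *full mode* it builds one table $Z$, for $F=\mathbb R^d$, and we define $K_s=\operatorname{conv}Z$. In *boundary mode* it builds a table $Z_i$ for each $F_i$, and we define
$$K_s=\operatorname{conv}\big((G_s\cap\mathcal C)\cup Z_1\cup\dots\cup Z_k\big).$$

Algorithm 1: Building the oracles. Ties are broken by a fixed rule.

```
let post_n(w) = 0 for all w;
for s = n-1, ..., 1 do
    define pre_s(w) as the point x maximizing w·x among
        r(s,a) + Σ_{s'} P(s,a,s') post_{s'}(w),   a ∈ A_s;
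    if in full mode then
        build a table for (s, R^d);
        define post_s(w) as its answer to w;
    else
        build a table for each of (s, F_1), ..., (s, F_k);
        define post_s(w) as the point x maximizing w·x among
            the k table answers to w, and
            pre_s(w), provided that pre_s(w) ∈ C;
```

**Algorithmic insights.** If the best point of $G_s$ in a given direction violates participation, then some best admissible point lies on a hyperplane $F_i$. Boundary mode therefore stores sets of dimension $k$ instead of $k+1$, and recomputes everything else on demand.

Intersecting with $\mathcal C$ is unstable, since a small change in $G_s$ can change the intersection greatly. For this reason we measure the oracle error against $K_s$, which contains the table points themselves, and separately track how well its points can be implemented. The first error does not grow at all, and the second grows additively.

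**Implementing the policy.** The policy remembers a vector $w$, initially $(1,0,\dots,0)$. At state $s$ it evaluates $\mathrm{post}_s(w)$. If the answer comes from a table, it replaces $w$ by a draw from that point's lottery. In either case it then plays the action chosen by $\mathrm{pre}_s(w)$ and carries $w$ to the next state.

**Correctness of Algorithm 1.** The next two lemmas bound the two errors.

**Lemma 2.** *For every $s<n$, $\mathrm{pre}_s$ is a $\delta$-oracle for $G_s$, and $\mathrm{post}_s$ is a $\delta$-oracle for $K_s$. Both sets lie in $[-2H_s,2H_s]^d$. Moreover, $u^\pi(h,s)\in K_s$ for every feasible $\pi$ and every $h$.*

*Proof.* We use backward induction. The claim about $\mathrm{pre}_s$ follows from
$$\phi_{G_s}(w)=\max_a\Big(w\cdot r(s,a)+\sum_{s'}P(s,a,s')\phi_{K_{s'}}(w)\Big).$$
It uses only the tables of later states. In full mode, the claim about $\mathrm{post}_s$ is part of Definition 1.

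In boundary mode, the best table answer is within $\delta\|w\|$ of $\max_i\phi_{Z_i}(w)$. It remains to compare the output with a maximizer $y$ of $w$ over $G_s\cap\mathcal C$. The point $x=\mathrm{pre}_s(w)$ satisfies $w\cdot x\ge w\cdot y-\delta\|w\|$, so we are done if $x\in\mathcal C$. Otherwise, the segment from $y$ to $x$ leaves $\mathcal C$ at a point $v\in G_s\cap\mathcal C\cap F_i$ for some $i$. The answer $z$ of table $i$ then satisfies
$$w\cdot z\ge w\cdot v\ge\min\{w\cdot x,\,w\cdot y\}\ge w\cdot y-\delta\|w\|.$$

For the size bound, note that $K_s\subseteq G_s+E$, and that the reward and $E$ each add at most $1$ per coordinate. Finally, conditioning on the first action and transition shows that a feasible policy has $u^\pi(h,s)\in G_s\cap\mathcal C$. This set is contained in $K_s$, by definition in boundary mode and by property 2 in full mode. ∎

**Lemma 3.** *The policy above is a $(\delta+He_0,\ 2He_1)$-solution.*

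*Proof.* Let $U(s,w)$ be its onward utility on arriving at $s$ with memory $w$. Let $w'$ be the memory passed to the next state, and let $a$ be the action played. Then
$$U(s,w)=\mathbb E[\mathrm{pre}_s(w')]+\mathbb E\sum_{s'}P(s,a,s')\big(U(s',w')-\mathrm{post}_{s'}(w')\big).$$
The first term lies in $\mathrm{post}_s(w)+E$. By induction, $U(s,w)\in\mathrm{post}_s(w)+H_sE$.

Since $\mathrm{post}_s(w)\in\mathcal C+E$, every agent's onward utility is at least $-(H+1)e_1\ge-2He_1$. By Lemma 2, coordinate $0$ of $\mathrm{post}_1(1,0,\dots,0)$ is at least $\mathrm{OPT}-\delta$. ∎

### 3.2 Achieving Efficiency with Small Tables

We need a standard consequence of the ellipsoid method (Grötschel, Lovász, and Schrijver 1988). We include the proof because the dependence on the oracle error matters.

**Lemma 4.** *Fix $q\ge2$. Let $D\subset\mathbb R^q$ be compact, convex, and contained in the ball of radius $R$ about $0$. Suppose we have an $a$-oracle for $D$, where $0<a\le R$. There is a test that uses $O(\log(2R/a))$ oracle calls and $\operatorname{polylog}(2R/a)$ further time, with two possible outcomes. It either fails, in which case $0\notin D$, or returns a point of norm at most $2a$ as a convex combination of at most $q+1$ oracle answers.*

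*Proof.* Let $W$ be the set of $w$ with $\|w\|\le1$ and $w\cdot y<-a$ for all answers $y$ received so far. Run the central-cut ellipsoid method, starting from the unit ball. If the center $w$ has norm greater than $1$, cut with normal $w$. Otherwise query $w$ and obtain $y$.

- If $y=0$, return it.
- If $w\cdot y<-a$, then $\phi_D(w)<0$, and the test fails.
- Otherwise every $w'\in W$ has $w'\cdot y<w\cdot y$, so cut with normal $y$.

The ellipsoid always contains $W$. After $O(\log(2R/a))$ steps, its volume is less than that of a ball of radius $a/(4R)$.

Now return the point $y^*$ of least norm in the convex hull of the answers, found by trying all subsets of size at most $q+1$. Suppose $\|y^*\|>2a$. Then $v=-y^*/\|y^*\|$ has $v\cdot y<-2a$ for every answer $y$. Hence $W$ contains the ball of radius $a/(4R)$ about $3v/4$, a contradiction. ∎

We also use the following published result.

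**Fact** (Arya, da Fonseca, and Mount 2017, Theorem 1.6; in this form, 2018, Lemma 5)**.** *Fix a dimension $j$ and $\alpha>0$. For $0<\kappa\le1/2$, a finite set $Z\subset\mathbb R^j$ can be preprocessed in time $O(|Z|\log(1/\kappa)+\kappa^{-(j-1)/2-\alpha})$ to support the following query. Given $w\ne0$, return in time $O(\log^2(1/\kappa))$ two points of $Z$ whose width in direction $w$ is at least $1-\kappa$ times that of $Z$.*

Returning the better of the two points gives a $(\kappa\operatorname{diam}Z)$-oracle for $Z$. For $j\le2$, binary search on the convex hull gives an exact oracle instead.

**Lemma 5.** *Let $\delta=\varepsilon/(146H)$ and $e_0=e_1=73\delta$, and let $j=\dim F$. A table for $(s,F)$ with query time $O(\log^2Q)$ can be built using $O(Q^{(j-1)/2}\log^2Q)$ calls to $\mathrm{pre}_s$ and $O(Q^{(j-1)/2+\alpha})$ further time.*

*Proof.* Put $R=2\sqrt d\,H$. Then $G_s$ lies in the ball of radius $R$, and $R/\delta=\Theta(Q)$. Let
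$$X=F\cap\mathcal C\cap[-R,R]^d,\qquad S=G_s\cap X=G_s\cap\mathcal C\cap F.$$
Note that $X$ is a box and $0\in S$.

Take a $\sqrt{R\delta}$-net of size $O(Q^{(j-1)/2})$ on the sphere of radius $2R$ in $F$. One is obtained by radially projecting a grid on the surface of the enclosing cube.

*Approximate projections.* For a net point $p$ and $t\in[0,3R]$, let
$$D_t=\{(x-b,\ x-c):\ x\in G_s,\ b\in X,\ \|c-p\|\le t\}\subset\mathbb R^{2d}.$$
This convex set has radius $O(R)$, and it contains $0$ exactly when $t\ge\operatorname{dist}(p,S)$. It has a $2\delta$-oracle: given $(w_1,w_2)$, take $x=\mathrm{pre}_s(w_1+w_2)$ and optimize $b$ and $c$ exactly.

The test of Lemma 4 succeeds at $t=3R$, and a failure certifies $t<\operatorname{dist}(p,S)$. Bisection therefore finds a successful $t\le\operatorname{dist}(p,S)+\delta$ within $O(\log Q)$ tests. The convex combination returned for this $t$ gives a lottery with mean $x_p=\mathbb E[\mathrm{pre}_s(w)]$ and a point $b_p\in X$ such that
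$$\|x_p-b_p\|\le4\delta,\qquad\|b_p-p\|\le t+8\delta\le\operatorname{dist}(p,S)+9\delta.$$

*The projections cover every direction.* Let $w\in F$ be a unit vector, and let $y$ maximize $w$ over $S$. The ray from $y$ in direction $w$ meets the sphere at $y+\ell w$ with $\ell\ge R$. Choose a net point $p=y+\ell w+\xi$ with $\|\xi\|^2\le R\delta$. Since $\|y-p\|\le3R$ and $\delta\le R$,
$$\|b_p-p\|^2-\|y-p\|^2\le54R\delta+81\delta^2\le135R\delta.$$
The left side equals
$$2\ell\,w\cdot(y-b_p)+\|y-b_p+\xi\|^2-\|\xi\|^2.$$
It follows that $w\cdot b_p\ge\phi_S(w)-68\delta$.

*The table.* Let $Z$ consist of the corners of the cubes $b_p+([-69\delta,69\delta]^d\cap F)$. Each corner inherits the lottery of $p$. Then $Z\subset F\cap(\mathcal C+E)$, and property 1 holds. Also,
$$\phi_Z(w)\ge\phi_S(w)+\delta\|w\|\qquad\text{for all }w\in F.$$
Apply the Fact inside $F$ with $\kappa=\Theta(\delta/R)$, chosen so that $\kappa\operatorname{diam}Z\le\delta$. The resulting oracle has property 2 for $w\in F$. Any other query is first projected onto $F$. This preserves its inner products with points of $F$ and does not increase its norm. ∎

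**Theorem 6.** *For fixed $k\ge1$ and $\alpha>0$, an $\varepsilon$-solution can be computed in time*
$$O\big(N\,Q^{(k-1)/2+\alpha}\min\{n,\sqrt Q\}\big),\qquad Q=H^2/\varepsilon.$$

*Proof.* Run Algorithm 1 with the tables of Lemma 5. By Lemma 3, the loss is at most $\delta+73H\delta\le\varepsilon$, and the violation is at most $146H\delta=\varepsilon$.

In full mode, $j=k+1$. A call to $\mathrm{pre}_s$ makes at most one table query per transition out of $s$. Summing over states gives time $O(NQ^{k/2+\alpha})$.

In boundary mode, $j=k$. All recursive calls made by $\mathrm{pre}_s(w)$ use the same vector $w$, so one backward pass evaluates them in time $O(N\log^2Q)$. There are fewer than $kn$ tables, which gives time $O(nNQ^{(k-1)/2+\alpha})$.

A run of the policy visits each state at most once and makes a constant number of calls there, so it fits within either bound. Use the faster mode. ∎

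### 3.3 Achieving Exact Participation with One Agent

For one agent we follow the backward induction of Zhang, Cheng, and Conitzer (2022a), with a different pruning rule. Moving points horizontally would endanger participation. We therefore allow only vertical error, and we must handle exponentially steep edges.

Write points as $(x,y)$, with the agent's utility first. A *chain* is the list of Pareto-optimal vertices of a convex polygon, in decreasing order of $x$. The *slope* of an edge is its rise in $y$ divided by its drop in $x$. Slopes are positive and decrease along a chain.

Let $\delta$ be the largest power of two that is at most $\varepsilon/(3H)$. Starting from the single point $f_n=(0,0)$, compute a chain $f_s$ for $s=n-1,\dots,1$ as follows.

1. For each action $a$, form the chain of $r(s,a)+\sum_{s'}P(s,a,s')\operatorname{conv}f_{s'}$ by merging edges in order of slope.
2. Form the chain of the convex hull of these chains, and cut it off at $x=0$. The quit action ensures that the part with $x\ge0$ is nonempty.
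3. Round each $y$ down to a multiple of $\delta$, and form the chain of the rounded points.
4. Remove the final edges whose slope is less than $\delta/H$.
5. Greedily divide the edges into maximal consecutive blocks satisfying $g\,(1-\sigma_{\rm last}/\sigma_{\rm first})\le\delta$. Here $g$ is the block's total rise, and $\sigma_{\rm first},\sigma_{\rm last}$ are its first and last slopes. Replace each block by its chord.

**Theorem 7.** *Let $k=1$ and $\Lambda=HL+\log(1/\varepsilon)$. An $(\varepsilon,0)$-solution can be computed in time*
$$O\big(N\min\{Q,\sqrt{Q\Lambda}\}\log(NQ)\big).$$

*Proof.* *Participation.* Before rounding, each vertex $(x,y)$ of $f_s$ is a mixture of at most two vertices from step 1. Each of these specifies an action and a vertex in every successor's chain. The policy draws one of the two, plays its action, and continues from the vertex specified for the realized successor. By induction, the agent receives exactly $x\ge0$ and the principal receives at least $y$. We start from the highest vertex of $f_1$.

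*Loss.* Steps 3 and 4 each lose at most $\delta$ in $y$ without reducing $x$. For step 4 this uses $0\le x\le H$.

For step 5, take a point inside a block, at horizontal distances $p$ and $q$ from the block's start and end. Let $\sigma'\ge\sigma''$ be the average slopes of the two parts. The height of the point above the chord is
$$\frac{pq(\sigma'-\sigma'')}{p+q}\le p\sigma'\Big(1-\frac{\sigma''}{\sigma'}\Big)\le g\Big(1-\frac{\sigma_{\rm last}}{\sigma_{\rm first}}\Big)\le\delta.$$
By induction, if a feasible policy has utilities $(x,y)$ from $s$, then some $(x',y')\in\operatorname{conv}f_s$ has $x'\ge x$ and $y'\ge y-3\delta H_s$. The cut in step 2 does no harm because $x\ge0$. The loss is therefore at most $\varepsilon$.

*Size.* By induction, each $x$-coordinate in $f_s$ is a multiple of $2^{-LH_s}$, and each $y$-coordinate lies in $[-2H,H]$. The same holds after step 4, when all slopes consequently lie in $[\delta/H,\ 3H2^{HL}]$.

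Suppose there are $J+1$ blocks. For $i\le J$, let $g_i$ be the rise of block $i$ together with the following edge. Let $\ell_i$ be the natural logarithm of the ratio of the first slopes of blocks $i$ and $i+1$. Maximality gives $g_i(1-e^{-\ell_i})>\delta$, and so $g_i\min\{1,\ell_i\}>\delta$.

We have $\sum_ig_i\le6H$, and telescoping gives $\sum_i\ell_i=O(\Lambda)$. Hence $J\le6H/\delta$. By Cauchy–Schwarz, also
$$J\sqrt\delta\le\sum_i\sqrt{g_i\ell_i}=O(\sqrt{H\Lambda}).$$
Every $f_s$ thus has $O(\min\{Q,\sqrt{Q\Lambda}\})$ vertices.

The five steps sort and scan one chain per transition, which gives the time bound. A run recovers the decompositions it needs by repeating the steps at the states it visits. ∎

### 3.4 Achieving Exponentially Small Violation with Two Agents

With two agents the boundary tables are planar, so they can be searched exactly. This lets us choose the two tolerances separately.

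**Theorem 8.** *For $k=2$ and $0<\eta\le\varepsilon$, an $(\varepsilon,\eta)$-solution can be computed in time $nNQ\cdot\operatorname{polylog}(H/\eta)$.*

*Proof.* Use boundary mode with $\delta=0$, $e_0=\varepsilon/H$, and $e_1=\eta/(2H)$. By Lemma 3, it suffices to build the tables. Fix $F_i$ and let $j$ be the other agent. Put $a=e_1/3$ and $R=2\sqrt3H$.

Divide $[-R,R]$ into $O(Q)$ closed intervals of length at most $e_0/2$. For each interval $I$, define
$$X(t,t')=\{x\in F_i:x_0\in I,\ t\le x_j\le t'\},\qquad S_I=G_s\cap X(0,R).$$
Apply Lemma 4 to $G_s-X(0,R)$. If the test fails, then $S_I$ is empty and we skip $I$.

Otherwise, bisect on $t$, first using the sets $G_s-X(t,R)$ and then using the sets $G_s-X(0,t)$. This yields points $b^+,b^-\in X(0,R)$, each within $2a$ of the mean of a lottery, such that
$$b^-_j-a\le x_j\le b^+_j+a\qquad\text{for all }x\in S_I.$$
Add to $Z$ the corners of the two rectangles $I\times[b_j^\pm-a,\ b_j^\pm+a]$ in $F_i$.

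Each corner lies in $\mathcal C+E$. It differs from its lottery's mean by at most $e_0/2+2a\le e_0$ in coordinate $0$, and by at most $3a=e_1$ in the other coordinates. This is property 1. The polygon $\operatorname{conv}Z$ contains every $S_I$, so exact binary search on it has property 2.

Each of the fewer than $2n$ tables needs $O(Q\log^2(H/\eta))$ backward passes, and each pass takes time $O(N\log Q)$. ∎

## 4 Lower Bounds

In this section we show that promises to $k$ agents can serve as counters. Updating a counter requires a spare agent. Thus $k-1$ counters can be written bit by bit, while the last must be written in one step, with a separate state for each value. These two kinds of counters account for the factors $(1/\varepsilon)^{(k-1)/2}$ and $\min\{n,1/\sqrt\varepsilon\}$.

**The setup.** Let $\Phi$ be a $q$-CNF formula with $\nu$ variables and $M=\operatorname{poly}(\nu)$ clauses. By repeating clauses, assume that $M$ is a power of two. Split the variables into blocks $X_1,\dots,X_{k-1}$ of size $b$, a block $X_k$ of size $b'$, and a block $Y$ of size $c$, where $1\le b'\le\min\{b,c\}$. We read an assignment to $X_j$ as a binary fraction in $[0,1)$.

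### 4.1 Satisfiability as Planning with Participation Constraints

There are $k$ counters, initially zero. Their values are functions of the history and are not stored in the state. Unless the principal quits, a run has the following stages.

1. For each $j<k$ and $\ell=1,\dots,b$, the principal adds $0$ or $2^{-\ell}$ to counter $j$.
2. She adds the value of an assignment to $X_k$ to counter $k$.
3. She selects an assignment to $Y$, using one of $2^c$ actions at a single state. The run has now *written* a full assignment. A clause is drawn uniformly at random. If the assignment to $Y$ does not satisfy it, she must either name one of its literals outside $Y$ or quit.
4. She subtracts the value of an assignment to $X_k$ from counter $k$.
5. For each $j<k$ and $\ell=1,\dots,b$, she subtracts $0$ or $2^{-\ell}$ from counter $j$.
6. She receives a bonus $B\ge1$, and the run ends.

In stages 4 and 5, the state remembers the named literal, if there is one. Only subtractions consistent with that literal being true are available.

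**Holders and rewards.** There are $T=2(k-1)b+2$ counter operations, numbered $t=1,\dots,T$. Between its first and last operations, each counter has an agent as its *holder*. Every operation other than the last on its counter hands that counter to a *recipient*, an agent who currently holds no counter. A recipient always exists, because counter $k$ has a holder only between stages 2 and 4. All runs perform the operations in the same order, so we fix the recipients in advance.

Consider operation $t$, and let $i$ be the current holder of its counter. Put $\theta=2t'$, where $t'$ is the preceding operation on that counter. For a counter's first operation, put $\theta=0$ and omit all rewards to $i$.

- At a *choice state*, the principal picks the signed increment $\Delta$. She receives $2\theta\Delta-\Delta^2$, and $i$ receives $-2\Delta$.
- Unless this is the counter's last operation, the run enters a *transfer state* that remembers $\Delta$. There she picks $v\in\{0,2\}$ and receives $v(2t-\theta+\Delta)$. The recipient receives $-v$, and $i$ receives $v$.

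All other rewards are zero. The MDP has $2^{b'}+\operatorname{poly}(\nu)$ states, $2^c\operatorname{poly}(\nu)$ transitions, and horizon at most $2T+3$. Apart from the bonus, every reward has magnitude at most $4T+2$.

**Lemma 9.** *Let $\Gamma=4^{-b}/M$.*

*(a) If $\Phi$ is satisfiable, some feasible policy reaches stage 6 with probability one and gives the principal utility $B$.*

*(b) Suppose a policy has violation at most $\eta$, and fails to write a satisfying assignment with probability $p$. Then the principal's utility is at most $B-p\Gamma+k(2T+1)\eta$.*

*Proof.* Along a run, give each agent a weight $\lambda_i$, initially zero. On arrival at the transfer state of operation $t$, set the recipient's weight to $2t+z+\Delta$, where $z$ is the counter's value before the operation. Counter values stay in $(-1,1)$, so the weights never decrease and never exceed $2T+1$.

Define the *score* of a step as $r_0+\sum_i\lambda_ir_i$. The current holder has weight $\theta+z$, so a choice step scores
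$$2\theta\Delta-\Delta^2-2\Delta(\theta+z)=z^2-(z+\Delta)^2.$$
A transfer step scores
$$v(2t-\theta+\Delta)-v(2t+z+\Delta)+v(\theta+z)=0.$$
Both formulas also hold for first operations, where $\theta=z=0$. Let $z^{\rm end}$ be the vector of counters when the run ends. The total score is then
$$\mathrm{Score}=B\cdot\mathbf 1[\text{bonus collected}]-\|z^{\rm end}\|^2.$$

Let $\lambda^\ell$ be the weight vector on arrival at the $\ell$-th state $s_\ell$, with $\lambda^0=0$. It is determined by $(h_\ell,s_\ell)$. Summation by parts, followed by conditioning on $(h_\ell,s_\ell)$, gives
$$u_0^\pi(\varnothing,1)=\mathbb E[\mathrm{Score}]-\mathbb E\sum_\ell\sum_{i=1}^k(\lambda_i^\ell-\lambda_i^{\ell-1})\,u_i^\pi(h_\ell,s_\ell).\tag{1}$$

For (a), the principal writes a satisfying assignment, names a true literal when asked, and subtracts exactly what she added. The counters then stay in $[0,1)$ and end at zero. At each transfer state she picks $v=2$ with probability $z+\Delta$.

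We claim that at every reached state other than a transfer state, the holder of a counter of value $z$ has onward utility $2z$, and agents who hold no counter have onward utility zero. This follows by backward induction:

- At a counter's last operation, $\Delta=-z$, so its holder receives $2z$.
- At a transfer state, $\mathbb Ev=2(z+\Delta)$. The recipient's onward utility is therefore zero, and the old holder's is $2(z+\Delta)\ge0$.
- At the preceding choice state, the old holder's onward utility is $-2\Delta+2(z+\Delta)=2z$.

The policy is thus feasible, and an agent's weight rises only when his onward utility is zero. By (1), the principal receives $B$.

For (b), equation (1) bounds the principal's utility by $\mathbb E[\mathrm{Score}]+k(2T+1)\eta$. The score is always at most $B$, and it is at most $0$ if the run quits.

Suppose the run writes an assignment that does not satisfy $\Phi$. With conditional probability at least $1/M$, a falsified clause is drawn. The run must then quit, or subtract an assignment that differs from the written one in some block. In both cases its score is at most $B-4^{-b}$. Hence $\mathbb E[\mathrm{Score}]\le B-p\Gamma$. ∎

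### 4.2 Tightness of the Running Time

**Theorem 10.** *Assume SETH. Fix $k\ge1$ and rationals $\beta\in(0,1]$, $\rho>0$, and $\gamma>0$, and let*
$$\omega=1+\frac{(k-1)\rho}2+\min\Big\{\beta,\frac\rho2\Big\}.$$
*Consider $k$-agent instances with at most $N$ transitions, at most $N^\beta$ states, and $H,L=O(\log N)$. No algorithm computes an $N^{-\rho}$-solution for all such instances in time $O(N^{\omega-\gamma})$, even with success probability $2/3$.*

*Proof.* We may assume $\gamma<1$. Given a $q$-CNF formula on $\nu_0$ variables, set
$$c=\lceil\nu_0/\omega\rceil,\qquad b=\lceil\rho c/2\rceil,\qquad b'=\lceil\min\{\beta,\rho/2\}\,c\rceil.$$
Add dummy variables to reach $\nu=(k-1)b+b'+c=\nu_0+O(1)$. Build the MDP with $B=1$, and divide all rewards by a power of two $W\in[4T+2,\ 8T+4]$. The rewards now lie in $[-1,1]$, and $H,L=O(\nu)$.

An $\varepsilon$-solution of this instance is a $W\varepsilon$-solution before scaling. If $\Phi$ is satisfiable, Lemma 9 gives
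$$p\Gamma\le\big(1+k(2T+1)\big)W\varepsilon.$$
So there is a threshold $\varepsilon_0=4^{-b}/\operatorname{poly}(\nu)$ such that $p\le1/2$ whenever $\varepsilon\le\varepsilon_0$.

Let $N=2^c\nu^A$ for a sufficiently large constant $A$. The instance has at most $N$ transitions and $N^\beta$ states, and $N^{-\rho}\le\varepsilon_0$. Run the supposed algorithm, generate one run of its policy, and accept if that run writes a satisfying assignment.

An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $1/3$. A constant number of repetitions decides $q$-SAT in time
$$2^{c\max\{1,\,\omega-\gamma\}}\operatorname{poly}(\nu).$$
Since $\omega>1$, this is $O(2^{(1-\gamma')\nu_0})$ for some $\gamma'>0$ independent of $q$, contradicting SETH. ∎

On these instances, Theorem 6 takes time $N^{\omega+\rho\alpha+o(1)}$, so $\omega$ is the optimal exponent. Two choices of parameters give the claims of Section 1.1. For $k\ge2$, taking $\rho$ large rules out time $\operatorname{poly}(N,L)(1/\varepsilon)^{(k-1)/2-\gamma}$. For every $k$, taking $\beta=1$ and $\rho=2$ rules out time $N\operatorname{poly}(H,L)(1/\varepsilon)^{k/2-\gamma}$.

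### 4.3 Necessity of Violation with Three Agents

**Theorem 11.** *Fix $k\ge3$. Given an instance and a number $\eta>0$ written in binary, it is NP-hard to distinguish the case $\mathrm{OPT}=1$ from the case in which every policy with violation at most $\eta$ gives the principal at most $1/4$.*

*Proof.* Apply the two-agent construction to a 3-CNF formula. Place all its variables in $X_1$, and place one dummy variable in each of $X_2$ and $Y$. The MDP has polynomial size. Set $B=2T(4T+2)$, and reassign all of the principal's rewards to a third agent. Any further agents always receive zero.

Add a new initial state at which the principal may quit or enter the MDP. Entering gives her $1$ and gives the third agent $-B$.

If the formula is satisfiable, she enters and follows the policy of Lemma 9(a). The third agent's initial utility is zero. His later onward utilities are nonnegative, because the bonus covers at most $2T$ other rewards of magnitude at most $4T+2$. Hence $\mathrm{OPT}=1$.

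Let $\eta=\Gamma/(4T+6)$, and suppose the formula is unsatisfiable. Consider a policy with violation at most $\eta$ that enters with probability $x$. By Lemma 9(b), the third agent's initial utility is at most
$$x\big(-\Gamma+(4T+2)\eta\big)=-4x\eta.$$
This must be at least $-\eta$, so $x\le1/4$. Finally, divide the agents' rewards and $\eta$ by the least power of two that is at least $B$. ∎

## 5 Future Directions

Several questions remain. Our lower bound has logarithmic horizon, so it does not determine the best dependence on $H$. What is the optimal tradeoff when the loss $\varepsilon$ and the violation $\eta$ are very different? Can Theorem 6 be matched in bit complexity, or for discounted infinite-horizon MDPs?

It would also be interesting to let the process continue after some agents have left, as it would on a platform that can operate with only some of its partners.
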